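\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf A mobility edge for narrow Gaussian power-law band matrices on a large discrete torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the top of the spectrum of Gaussian band matrices on a $d$-dimensional torus with $N$ sites, whose variances decay like $|x-y|^{-d-\alpha}$ with $0<\alpha<d$. Fix $\gamma\in(0,1)$ and let the bandwidth satisfy $1\le W^d\le c_0(1-\gamma)\log N$. We prove that the top $N^\gamma$ eigenvectors undergo a localization transition at $\gamma_c=(d+\alpha)/2d$. For $\gamma<\gamma_c$ almost all of them are localized in balls of polylogarithmic radius. For $\gamma>\gamma_c$ almost all of them have fractal dimension $(\gamma-\gamma_c)/(1-\gamma_c)$. The ratios of consecutive eigenvalue spacings follow the Poisson law in the first case and, for complex entries, the sine law in the second.
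\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$, and write $|x-y|$ for the periodic $l^\infty$ distance. Consider a symmetric, translation invariant random walk on $\Lambda$ with transition matrix
\begin{equation}\label{profile}
S_{xy}\asymp W^{-d}\Big(1\vee\frac{|x-y|}{W}\Big)^{-d-\alpha},\qquad x,y\in\Lambda,
\end{equation}
where $\alpha>0$ is fixed and $W\ge1$ may depend on $L$. For $\alpha<2$ these are the heavy-tailed circulant walks of Gu and Liu \cite{GL}, except that our walk may also stay put. Each walk determines a random matrix.

\begin{definition}(Gaussian power-law band matrix)\label{model}
Let $H=(H_{xy})_{x,y\in\Lambda}$ be real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with centered Gaussian entries that are independent up to symmetry. For $x\ne y$ we require $\E|H_{xy}|^2=S_{xy}$, and also $\E H_{xy}^2=0$ if $\beta=2$. The diagonal entries have variance $\sigma^2=2S_{00}/\beta$. The eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, with orthonormal eigenvectors $\psi_1,\dots,\psi_N$.
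\end{definition}

The local limit theorems of \cite{GL} were designed for the spectral edge of band matrices with this profile. They feed into the moment method of Sodin \cite{Sodin} and of Liu and Zou \cite{LZ1,LZ2,LZ3}, which gives Tracy--Widom statistics when the walk mixes quickly. For $d=1$ and $\alpha>1$ it also describes the transition that occurs as the bandwidth decreases \cite{LZ3}.

The range $\alpha<d$ raises a further question. Here the bulk is predicted to be delocalized however narrow the band is \cite{Levitov,MFDQS}. Fan, Yang and Yin \cite{FYY} proved bulk delocalization for $d=1$, $\beta=2$ and $W\ge N^\epsilon$. On the other hand, the largest eigenvalues of a narrow band matrix come from rare local fluctuations, so their eigenvectors should be localized. How many eigenvectors are localized, and what do the next ones look like?

This question has been studied numerically. For $d=1$ and entries of size $|x-y|^{-a}$ with $\frac12<a<1$, Buijsman, Haque and Khaymovich \cite{BHK} found two boundaries between edge and bulk behavior of an entanglement entropy. One lies at an eigenvalue rank proportional to $N^a$, and they note that they know of no derivation of this exponent. We do not study entanglement, but we prove that the localization transition has exactly this exponent, which is $(1+\alpha)/2$ in our notation. We also determine the size of the eigenvectors beyond the transition.

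{\bf Notation.} All limits are taken as $L\to\infty$, and $b=\log N$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ w.o.p.\ for every $\epsilon>0$, uniformly in the free parameters. For $B\subset\Lambda$, $1_B$ is the coordinate projection and $A_B$ is the corresponding principal submatrix of $A$. We put $\im A=(A-A^*)/2i$ and $\re A=(A+A^*)/2$.

\subsection{Main results}

\begin{definition}(Critical exponent and dimension)
For $0<\alpha<d$ and $\gamma\in(0,1)$, set
\begin{equation}
k=\lfloor N^\gamma\rfloor,\qquad \gamma_c=\frac{d+\alpha}{2d},\qquad D=\frac{(\gamma-\gamma_c)_+}{1-\gamma_c}.
\end{equation}
A property holds for \emph{almost all} $i\le k$ if the expected number of exceptions is $o(k)$. A unit vector $\psi$ is \emph{carried by} a set $B$ if $\|1_B\psi\|^2\ge1-o(1)$, with a deterministic $o(1)$.
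\end{definition}

\begin{theorem}\label{vectors}
Let $H$ be as in Definition \ref{model}, with $0<\alpha<d$. There is $c_0\in(0,1]$, depending only on $d$, $\alpha$ and the constants in \eqref{profile}, with the following property. Fix $\gamma\in(0,1)$ and $\epsilon>0$, and assume
\begin{equation}\label{band}
1\le W^d\le c_0(1-\gamma)\log N.
\end{equation}
Then the following statements hold for almost all $i\le k$.
\begin{itemize}
\item[(I)] (Subcritical regime) If $\gamma<\gamma_c$, then $\psi_i$ is carried by a ball of radius $(\log N)^C$.
\item[(II)] (Critical regime) If $\gamma=\gamma_c$, then $\psi_i$ is carried by $\{x:|\psi_i(x)|^2\ge N^{-\epsilon}\}$.
\item[(III)] (Supercritical regime) If $\gamma>\gamma_c$, then $\psi_i$ is carried by
\begin{equation}
\big\{x:\ N^{-D-\epsilon}\le|\psi_i(x)|^2\le N^{-D+\epsilon}\big\}.
\end{equation}
\end{itemize}
\end{theorem}

In Case (III) the eigenvectors occupy $N^{D+o(1)}$ sites with $0<D<1$, so they are neither localized nor completely delocalized. The next result converts ranks into energies.

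\begin{proposition}\label{energies}
Let $0<\alpha<d$, and assume that $1\le W^d=o(\log N)$ and $S_{00}=\max_xS_{0x}$. For every $\gamma\in(0,1)$ we have, in probability,
\begin{equation}
\frac{\lambda_1}{\sigma\sqrt{2\log N}}\to1,\qquad \frac{\lambda_k}{\sigma\sqrt{2\log N}}\to\sqrt{1-\gamma}.
\end{equation}
Hence the rank $N^{\gamma_c}$ corresponds to the energy $E_c=\sigma\sqrt{(1-\alpha/d)\log N}$, and $1-(\lambda_k/E_c)^2\to D$ for $\gamma\ge\gamma_c$.
\end{proposition}

The density of states varies quickly in the tail. We therefore describe the eigenvalues by the spacing ratios
\[
\mathsf r_i=\frac{\lambda_i-\lambda_{i+1}}{\lambda_{i+1}-\lambda_{i+2}},
\]
which need no unfolding \cite{OH}. For a stationary point process $\mathcal P$ on $\mathbb R$, let $\langle F\rangle_{\mathcal P}$ be the expectation of a function $F$ of consecutive spacing ratios under its Palm measure.

\begin{theorem}\label{values}
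Let $H$ be as in Definition \ref{model}, with $0<\alpha<d$, fix $\gamma\in(0,1)$, and assume \eqref{band}. For every $m\ge1$ and every bounded continuous $F$ on $(0,\infty)^m$,
\begin{equation}\label{ratios}
\frac1k\sum_{i=1}^kF(\mathsf r_i,\dots,\mathsf r_{i+m-1})\to\langle F\rangle_{\mathcal P}\quad\text{in probability}
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(I)] (Subcritical regime) $\gamma<\gamma_c$, $\beta\in\{1,2\}$, and $\mathcal P$ is the Poisson process.
\item[(II)] (Supercritical regime) $\gamma>\gamma_c$, $\beta=2$, and $\mathcal P$ is the determinantal sine process.
\end{itemize}
\end{theorem}

\begin{remark}
(i) The exponents can be guessed by counting resonances as in \cite{Levitov}. Put
\begin{equation}\label{scales}
\rho=N^{\gamma-1},\qquad \ell_*=\rho^{-2/(d-\alpha)},\qquad \Gamma=\rho^{(d+\alpha)/(d-\alpha)}.
\end{equation}
The top $k$ eigenvalues come from local wells of spatial density about $\rho$. Within distance $\ell$, their energies have spacing $(\rho\ell^d)^{-1}$ and their couplings have size $\ell^{-(d+\alpha)/2}$. The two quantities meet at $\ell=\ell_*$, where both equal the level width $\Gamma$. The three regimes compare $L$ with $\ell_*$, and in the supercritical one $N^D=(L/\ell_*)^d\asymp k\Gamma$.

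(ii) Rigorous localization transitions are known for L\'evy matrices \cite{ABL} and Erd\H os--R\'enyi graphs \cite{ADK}, among other tree-like models. Fractal eigenvectors are known in the Rosenzweig--Porter model \cite{KKCA,vSW2}, and a model of that type with a mobility edge is studied in \cite{CEH}. These models have no finite-dimensional geometry. For the hierarchical analogue of $H$, see \cite{vSW1}. We know of no earlier proof of a mobility edge or of a fractal phase for \eqref{profile} with $\alpha<d$.

(iii) Condition \eqref{band} includes every fixed bandwidth. It also allows $W^d\asymp\log N$, where $\|H\|$ stays bounded \cite{BvH}. We do not treat polynomial bandwidths or the unimodular entries of \cite{GL}. The eigenvalue statistics remain open for $\gamma=\gamma_c$, and for $\gamma>\gamma_c$ with $\beta=1$.
\end{remark}

Our method is to eliminate all sites away from the wells and to bound the level width of the resulting matrix from both sides. The upper bound combines a fractional moment recursion, in the spirit of \cite{AAT,AM}, with an operator norm bound on the averaged resolvent. For the lower bound, a single mean-field Gaussian component as in \cite{vSW2} would give only the dimension $2(\gamma-\gamma_c)<D$. We instead extract a different block diagonal component for each scale of the spectral parameter. This requires no local law, which matters because the couplings are not perturbative at the length $\ell_*$. Theorem \ref{vectors} and Proposition \ref{energies} are proved in Section \ref{sect2}, and Theorem \ref{values} in Section \ref{sect3}.

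\section{Proofs of Theorem \ref{vectors} and Proposition \ref{energies}}\label{sect2}

We keep the notation \eqref{scales}. By \eqref{profile} and \eqref{band},
\begin{equation}\label{Sbounds}
cb^{-1}\le S_{xy}\,(1\vee|x-y|)^{d+\alpha}\le Cb.
\end{equation}
For a function $F$ of a standard Gaussian vector we have \cite{Pisier}
\begin{equation}\label{pisier}
\|F-\E F\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p,\qquad p\ge2.
\end{equation}
This remains true for a Gaussian vector conditioned on a convex set, because its law is the image of the standard Gaussian law under a contraction \cite{Caf}. We also use repeatedly that, for polynomially bounded variables, a bound $X\prec Y$ with deterministic $Y\ge N^{-C}$ passes to conditional expectations.

\subsection{Wells and the effective matrix}

Write $H=H'+H''$, where $H'$ and $H''$ are independent and distributed as $\sqrt{1-b^{-8}}\,H$ and $b^{-4}H$. The first matrix will determine the wells, and the second is kept for averaging. Let $H^{>\ell}$ retain only the entries with $|x-y|>\ell$. A Hermitian Gaussian matrix $X$ satisfies $\mathbb P(\|X\|\ge t)\le2N\exp(-t^2/2\|\E X^2\|)$, see \cite{Tropp}. Hence w.o.p.
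\begin{equation}\label{norms}
\|H\|\le b,\qquad \|H^{>\ell}\|\le b^2\ell^{-\alpha/2}\quad\text{for all }\ell\ge1,
\end{equation}
and the same holds for $H'$ and $b^4H''$.

Let $r_0=b^{10/\alpha}$ and $r=\lceil b^4r_0^{d+1}\rceil$. A \emph{cube} is a translate $Q$ of $\{1,\dots,r\}^d$. Let $\varphi$ be the increasing function that maps a standard normal variable to the law of $\lambda_{\max}(H'_Q)$. The sublevel sets of $\lambda_{\max}$ are convex, so Ehrhard's inequality \cite{Ehr} shows that $\varphi$ is convex. Comparison with a diagonal entry and the norm bound of \cite{BvH} give
\begin{equation}\label{phi}
\varphi(u)\ge\sqrt{1-b^{-8}}\,\sigma u,\qquad \varphi(0)\le2\E\|H'_Q\|\le C(1+\sigma\sqrt{\log r}).
\end{equation}
Take $u=\sqrt{2\log(1/\rho)}-1$. Since $\sigma\asymp W^{-d/2}$, a small enough $c_0$ in \eqref{band} ensures $\varphi(0)\le\sigma u/3$. By convexity,
\begin{equation}\label{gap}
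\varphi(u)-\varphi(u-1)\ge\frac{\varphi(u)-\varphi(0)}{u}\ge\frac\sigma2\ge cb^{-1/2}.
\end{equation}
Set
\[
E_0=\varphi(u-1),\qquad E_1=E_0+4/b,\qquad \I=[E_1-1/b,\,2b],\qquad \ell_0=\rho^{-1/(2d)}.
\]
A \emph{well} is a cube with $\lambda_{\max}(H'_Q)>E_0$. Each cube is a well with probability $\rho N^{o(1)}$. Let $\X_0$ be the union of the wells and $\X$ its $r$-neighborhood. Join two sites of $\X$ if their distance is at most $\ell_0$, and call the connected components \emph{clusters}.

\begin{lemma}\label{wells}
The following statements hold w.o.p.
\begin{itemize}
\item[(a)] $\lambda_{2k}\ge E_1$.
\item[(b)] $H_{\X_0^c}\le E_0+1/b$, and for every $E\in\I$ and every vector $\psi$,
\begin{equation}\label{outside}
\|1_{\X^c}\psi\|\le b\|(H-E)\psi\|+Cb^{-2}\|\psi\|.
\end{equation}
\item[(c)] $|\X\cap B|\prec1+\rho|B|$ for all balls $B$, so that $|\X|\prec k$. Every cluster has at most $b^C$ sites.
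\end{itemize}
Moreover, the expected number of sites in clusters of diameter greater than $4r$ is $o(k)$.
\end{lemma}

\begin{proof}
(a) Take $cN/r^d$ cubes at mutual distances greater than $r$. Independently, each has $\lambda_{\max}(H'_Q)\ge\varphi(u)$ with probability at least $\rho e^{c\sqrt b}$. So w.o.p.\ at least $2k$ of them do. By \eqref{norms} and \eqref{gap}, we have $H\ge\varphi(u)-2b^{-3}\ge E_1$ on the span of their top eigenvectors.

(b) The map $A\mapsto r^{-d}\sum_Q1_QA1_Q$ is a contraction which multiplies $A_{xy}$ by $1+O(|x-y|/r)$. Let $\chi=1\wedge(\operatorname{dist}(\cdot,\X_0)/r)$. We use \eqref{norms} for the entries of range greater than $r_0$, and row sums for the others. This gives
\begin{equation}\label{ims}
\Big\|H-r^{-d}\sum_Q1_QH'1_Q\Big\|+\|[H,\chi]\|\le Cb^{-3}+Cbr_0^{d+1}/r\le Cb^{-3}.
\end{equation}
A vector supported outside $\X_0$ vanishes on every well, so the first claim follows. It implies $b^{-1}\|\chi\psi\|^2\le\langle\chi\psi,(E-H)\chi\psi\rangle$. Commuting $\chi$ with $H$ yields \eqref{outside}.

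(c) The cubes split into $O(r^d)$ families of pairwise disjoint cubes. Chernoff's bound in each family gives the first claim. A ball of radius $b^2\ell_0$ meets $b$ disjoint wells with probability at most $(\rho^{1/2}N^{o(1)})^b$, so w.o.p.\ no such ball exists. The part of $\X$ in any ball of half this radius is then covered by $b$ balls of radius $3r$. A chain in $\X$ with steps at most $\ell_0$, started at the center, stays within distance $b(\ell_0+6r)$ of it. Thus every cluster has diameter $O(b\ell_0)$ and $O(br^d)$ sites.

Finally, a cluster of diameter greater than $4r$ contains two disjoint wells. The expected number of disjoint pairs of wells within distance $b^2\ell_0$ is at most $N^{1+o(1)}\rho^2\ell_0^d=k\rho^{1/2}N^{o(1)}$.
\end{proof}

Define the \emph{effective matrix} on $\X$ by
\begin{equation}
M(z)=H_\X-H_{\X\X^c}(H_{\X^c}-z)^{-1}H_{\X^c\X}.
\end{equation}
The $\X$ block of $(H-z)^{-1}$ is $(M(z)-z)^{-1}$. For $\re z\in\I$ we have w.o.p.\ $\|M(z)\|\le2b^3$ and $\|M'(z)\|\le b^4$. The second bound lets us pass from a fine grid of energies to all of $\I$. Note that $M(E)$ is the sum of $H''_\X$ and a matrix determined by $H'$ and the other entries of $H''$. Let $J=J(E)$ consist of the entries of $M(E)$ between different clusters.

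\begin{lemma}\label{decay}
Simultaneously for $E\in\I$ and $x\ne y$ in $\X$,
\begin{equation}
\|J\|\prec\ell_0^{-\alpha/4},\qquad |J_{xy}|\prec|x-y|^{-(d+\alpha)/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\iota:\mathbb C^\X\to\mathbb C^\Lambda$ be the inclusion, and put
\[
\mathcal H=\begin{pmatrix}H-E&\iota\\ \iota^*&0\end{pmatrix},\qquad \mathcal G=(\mathcal H-iN^{-5})^{-1}.
\]
We place each index of the second block at the corresponding site of $\X$. Solving the block system shows that the lower right block of $\mathcal H^{-1}$ is $E-M(E)$, and that $\|\mathcal H^{-1}\|\le Cb^3$ w.o.p. In particular $\|\mathcal G-\mathcal H^{-1}\|\prec N^{-5}$, which is negligible below.

Let $c\ell_0\le\ell\le L$. Truncating $H$ at range $\sqrt\ell$ changes $\mathcal H^{-1}$ by $O_\prec(\ell^{-\alpha/4})$ in norm. On $\{b^{-4}\le|t|\le4b\}$, the series $t^{-1}=(4b)^{-2}t\sum_j(1-t^2/(4b)^2)^j$ can be cut at degree $\sqrt\ell$ with superpolynomially small error. So $\mathcal G$ is within $O_\prec(\ell^{-\alpha/4})$ of a matrix of range $\ell$. With $\ell=\ell_0$ this proves the bound on $\|J\|$. It also gives
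\begin{equation}\label{tail}
\sum_{v:|v-y|>\ell}|\mathcal G_{vy}|^2\prec\ell^{-\alpha/2}.
\end{equation}

Put $\Upsilon(\ell)=\max_{|x-y|\ge\ell}|\mathcal G_{xy}|^2$. We claim that for deterministic $\theta$,
\begin{equation}\label{improve}
\Upsilon(\ell/4)\prec\theta\quad\Longrightarrow\quad\Upsilon(\ell)\prec\ell^{-d-\alpha}+\ell^{-\alpha/2}\theta.
\end{equation}
Since $\Upsilon\prec1$, a bounded number of iterations of \eqref{improve} proves the lemma.

Fix $|x-y|\ge\ell$ and condition on the family of wells. Let $U$ be the smallest set that contains the ball of radius $\ell/2$ about $x$ and contains every well that it meets. By Lemma \ref{wells}(c) we may assume that $U$ lies within distance $\ell/2+b^C$ of $x$. Call $(u,v)$ a crossing pair if exactly one of $u,v$ lies in $U$. Condition also on the non-crossing entries of $H'$ and $H''$.

No well contains a crossing pair. The crossing entries are therefore Gaussian, conditioned on the convex constraints $\lambda_{\max}(H'_Q)\le E_0$ for the cubes that are not wells. Reversing all their signs amounts to conjugation by $1_U-1_{U^c}$. This preserves the constraints and reverses the sign of $\mathcal G_{xy}$. So $\mathcal G_{xy}$ has conditional mean zero. Its gradient in the underlying standard Gaussian variables satisfies
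\[
|\nabla\mathcal G_{xy}|^2\le C\sum_{(u,v)\text{ crossing}}S_{uv}|\mathcal G_{xu}|^2|\mathcal G_{vy}|^2.
\]
Pairs with $|u-v|>\ell/8$ contribute at most $Cb\ell^{-d-\alpha}\|\mathcal G\|^4$. For the other pairs, both sites are at distance greater than $\ell/4$ from $x$ and from $y$. By \eqref{tail} they contribute $O_\prec(\theta\ell^{-\alpha/2})$. Now \eqref{pisier} with large $p$ gives \eqref{improve}.
\end{proof}

\subsection{Two resolvent estimates}

The first estimate is deterministic. It compares two resolvents even when one of them is weakly damped on part of the space.

\begin{lemma}\label{compare}
Let $R=(A-iY)^{-1}$ and $R'=(A'-iY')^{-1}$, where $A,A'$ are Hermitian, $Y>0$ and $Y'\ge t>0$. Suppose that $\|R^{-1}-R'^{-1}\|\le Tt$ with $T\ge1$, and that $Y\ge\theta tP$ for an orthogonal projection $P$ and some $\theta\in(0,1]$. Then there are $\varepsilon_x\ge0$ such that
\[
\im R_{xx}\le9T^2\theta^{-1}\im R'_{xx}+\varepsilon_x,\qquad \sum_x\varepsilon_x\le3T^2\tr\big((1-P)\im R\big).
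\]
\end{lemma}

\begin{proof}
We have $\im R=RYR^*$, so $\im R_{xx}=\|Y^{1/2}R^*e_x\|^2$. With $\Delta=R'^{-1}-R^{-1}$, the resolvent identity gives
\[
Y^{1/2}R^*e_x=Y^{1/2}R'^*e_x+Y^{1/2}R^*P\Delta^*R'^*e_x+Y^{1/2}R^*(1-P)\Delta^*R'^*e_x.
\]
Since $Y\le(1+T)Y'$, the first vector has squared norm at most $2T\im R'_{xx}$. From $\|Y^{1/2}R^*Y^{1/2}\|\le1$ we get $\|Y^{1/2}R^*P\|^2\le(\theta t)^{-1}$. Also $\|\Delta^*R'^*e_x\|^2\le T^2t\im R'_{xx}$. So the second vector has squared norm at most $T^2\theta^{-1}\im R'_{xx}$. Since $\|\Delta^*R'^*\|\le T$, the squared norms of the third vectors sum to at most $T^2\tr((1-P)\im R)$.
\end{proof}

From now on, for a given $E\in\I$, we write $G(z)=(M(E)-z)^{-1}$. Let $z=E+i\eta$. Then $\im M(z)\le0$ and $\|M(z)-M(E)\|\le b^4\eta$. Lemma \ref{compare} with $P=1$ gives, w.o.p.,
\begin{equation}\label{HtoM}
\im(H-z)^{-1}_{xx}\le9b^8\im G_{xx}(z),\qquad x\in\X.
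\end{equation}

\begin{lemma}\label{minami}
Let $A$ be a deterministic Hermitian matrix of size $n\le N$. Let $V$ be diagonal, with i.i.d.\ Gaussian entries of variance at least $b^{-C}$. For every index set $B$ and every $z=E+i\eta$ with $\eta>0$,
\[
\tr\big(1_B\im(A+V-z)^{-1}\big)\prec|B|+\eta^{-1}.
\]
A given interval of length $\eta$ contains two eigenvalues of $A+V$ with probability at most $b^C(n\eta)^2$.
\end{lemma}

\begin{proof}
Let $g$ be the density of an entry of $V$. The generalized Minami estimate \cite{Minami,GV,BHS} says that each principal $p\times p$ minor of $\im(A+V-z)^{-1}$ has expectation at most $(\pi\|g\|_\infty)^p$. The matrix $T=\eta(\im(A+V-z)^{-1})_B$ satisfies $0\le T\le1$. Hence the sum of its principal $p\times p$ minors is at least $(\tr T-p)_+^p/p!$, and
\[
\E(\tr T-p)_+^p\le(\pi\|g\|_\infty\eta|B|)^p.
\]
Markov's inequality gives the first claim. For the second, take $B$ to be the whole index set and $E$ the midpoint of the interval. Two eigenvalues in the interval force the sum of the principal $2\times2$ minors of $T$ to be at least $1/4$.
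\end{proof}

By \eqref{outside}, an eigenvector with eigenvalue in $\I$ has mass $1-O(b^{-4})$ on $\X$. We apply Lemma \ref{minami} with $B=\X$ and with the diagonal of $H''$ as $V$. Simultaneously for all intervals $I\subset\I$, this gives
\begin{equation}\label{count}
\#\{i:\lambda_i\in I\}\prec1+k|I|.
\end{equation}

\subsection{Upper bound on the level width}\label{upper}

We label the clusters by $a$ and write $1_a$ for their projections. Given $H'$, we split off from the diagonal of $H''$ an independent summand $\Xi=\sum_a\xi_a1_a$, where the $\xi_a$ are i.i.d.\ centered Gaussian with variance $\varsigma^2$. By Lemma \ref{wells}(c) we can take $\varsigma=b^{-C}$ so small that $H''-\Xi$ still contains an independent copy of $H''/\sqrt2$. Let $\E_\xi$ denote expectation given $H'$ and $H-\Xi$. Then
\[
M(E)=\bigoplus_a(M_a+\xi_a)+J,
\]
where $M_a=M_a(E)$ and $J$ do not depend on $\xi$.

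Let $G^{(a)}$ be the resolvent with the cluster $a$ removed, and let $\Sigma_a=1_aJG^{(a)}J1_a$. Neither depends on $\xi_a$. The Schur complement formula reads
\begin{equation}\label{schur}
G_{aa}=(M_a+\xi_a-z-\Sigma_a)^{-1},\qquad G1_a=(1_a-G^{(a)}J1_a)G_{aa}.
\end{equation}

\begin{lemma}\label{average}
Let $\im z=\eta\ge N^{-10}$. The following bounds hold for $M(E)$ and for its restriction to any union of clusters.
\begin{itemize}
\item[(a)] The average of $|G_{xy}|$ over the variables $\xi_a$ of the clusters of $x$ and $y$ is at most $b^C$.
\item[(b)] If $\|J\|\le c\varsigma$, which holds w.o.p., then $\|\E_\xi G\|\le C/\varsigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s$ be the mean of these one or two variables, and condition on their difference. For a unit vector $v$ supported on the corresponding clusters, $\langle v,Gv\rangle=\langle v,(T+s-i\eta)^{-1}v\rangle$, where $\im T\le0$ and $T$ does not depend on $s$. This equals $\int(t+s-i\eta)^{-1}\mu(dt)$ for a probability measure $\mu$. Its modulus therefore has average at most $Cb/\varsigma$. Polarization finishes the proof.

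(b) Let $R=\bigoplus_a(M_a+\xi_a-z)^{-1}$. It suffices to show that
\begin{equation}\label{term}
\|\E_\xi R(JR)^m\|\le(C/\varsigma)^{m+1}\|J\|^m\qquad\text{whenever }\im z>0.
\end{equation}
Indeed, the averaged Neumann series then converges uniformly in the upper half-plane. It equals $\E_\xi G$ for large $\im z$, and hence everywhere by analyticity.

As in \cite{CFS}, shift each integration variable to $\xi_a-i\varsigma$. After the shift $\|R\|\le1/\varsigma$, but each variable carries the complex weight $\omega(\xi_a)=e^{1/2+i\xi_a/\varsigma}$, which has mean one. For $\tau\in\mathbb C^2$, let $\Pi(\tau)$ be the same average with $\omega$ replaced by
\[
\omega_\tau=1+\tau_1(\re\omega-1)+\tau_2\im\omega.
\]
This weight also has mean one. Each term in the expansion of $R(JR)^m$ over paths involves at most $m+1$ clusters. So $\Pi$ is a matrix polynomial of degree at most $m+1$. For $\tau\in[-\frac15,\frac15]^2$ the weight $\omega_\tau$ is nonnegative, and thus $\|\Pi(\tau)\|\le\varsigma^{-m-1}\|J\|^m$. Bernstein's bound on the growth of a polynomial off an interval, used in each variable, shows that $\|\Pi(1,i)\|$ is larger by at most a factor $C^{m+1}$. This is \eqref{term}.
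\end{proof}

\begin{lemma}\label{width}
Simultaneously for $z=E+i\eta$ with $E\in\I$ and $N^{-10}\le\eta\le1$, and for $x\in\X$,
\begin{equation}\label{half}
\E_\xi(\im G_{xx})^{1/2}\prec(\eta+\Gamma)^{1/2}.
\end{equation}
If $\gamma<\gamma_c$, there is $c_1>0$ such that, w.o.p., for all these $z$ and all clusters $a$,
\begin{equation}\label{weak}
\E_\xi\big(\|G^{(a)}J1_a\|+\|\Sigma_a\|\big)\le N^{-2c_1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ and $q'$ be the maxima of $\E_\xi\|Ge_x\|$ and $\E_\xi\|G^{(a)}J1_a\|$, taken over all sites, all clusters, and all restrictions of $M(E)$ to unions of clusters. Both are finite. Averaging \eqref{schur} first over $\xi_a$ and using Lemma \ref{average}(a), we get $q\prec1+q'$.

Split each column of $J1_a$ at distance $\ell$, and put
\[
s_1=\max_x\sum_{|y-x|\le\ell}|J_{yx}|,\qquad s_2=\max_x\sum_{|y-x|>\ell}|J_{yx}|^2.
\]
For the near part we use the triangle inequality. For the far part $v$, Lemma \ref{average}(b) gives
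\[
\eta\,\E_\xi\|G^{(a)}v\|^2=\im\langle v,\E_\xi G^{(a)}v\rangle\prec\|v\|^2.
\]
Therefore $q'\prec s_1q+(s_2/\eta)^{1/2}$. If $\rho\ell^d\ge1$, summing over dyadic shells with Lemmas \ref{wells}(c) and \ref{decay} gives
\[
s_1\prec\ell_0^{-(d+\alpha)/2}+\rho\ell^{(d-\alpha)/2},\qquad s_2\prec\rho\ell^{-\alpha}.
\]
Take $\ell=N^{-\delta}\ell_*$ with $\delta>0$ small. Then $s_1\le N^{-c}$, so the term $s_1q$ can be absorbed. We obtain $q\prec1+(N^{\alpha\delta}\Gamma/\eta)^{1/2}$. Since $\im G_{xx}=\eta\|Ge_x\|^2$ and $\delta$ is arbitrary, \eqref{half} follows.

If $\gamma<\gamma_c$, we can fix $\delta$ so that $\ell>L$. Then $s_2=0$, so $q\prec1$ and $q'\prec s_1$. Lemma \ref{average}(a) also gives $\E_\xi\|\Sigma_a\|\prec s_1^2$. This proves \eqref{weak}.
\end{proof}

\subsection{Lower bound on the level width}

The next lemma shows that, apart from a small part of the mass, the spectral measures of the sites have no peaks much narrower than $\Gamma$. Its proof uses only the bound $|\X|\prec k$ and the presence of the summand $H''_\X$ in $M(E)$.

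\begin{lemma}\label{smooth}
Let $\gamma>\gamma_c$ and $C_1=11d/(d-\alpha)$. For small $\kappa>0$, put $K=N^\kappa$ and $\eta_0=K^9/k$. There is $c>0$ such that, uniformly in $E\in\I$, w.o.p.
\begin{equation}
\sum_{x\in\X}\Big(\im G_{xx}(E+i\eta_0)-\frac{K^{C_1+3}}{\Gamma}\Big)_+\le kN^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof we write $G(y)$ for $G(E+iy)$. We first compare the scales $t/K$ and $t$, where
\begin{equation}\label{trange}
K^{10}/k\le t\le\Gamma K^{-C_1}.
\end{equation}

\emph{Step 1: a block component adapted to $t$.} Let $v=\lceil K^8/t\rceil$ and $\ell=\lfloor(Kv/\rho)^{1/d}\rfloor\le L$. Partition $\Lambda$ into $O(k/(Kv))$ boxes with sides between $\ell$ and $2\ell$. In each box, group the sites of $\X$ into blocks $B$ of exactly $v$ sites, leaving fewer than $v$ over. In total $O(k/K)$ sites are left over. By \eqref{trange},
\[
\frac tv\,\ell^{d+\alpha}\le CK^{10}(t/\Gamma)^{1-\alpha/d}\le C/K.
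\]
By \eqref{Sbounds}, the variances of $H''$ inside a block are thus much larger than $t/v$. Given $H'$, we can write $M(E)-E=A+\Phi$, where $\Phi$ is independent of $A$ and is a direct sum of independent GOE or GUE matrices on the blocks, with off-diagonal variance $t/v$. On the leftover sites $\Phi$ is zero. A bar will denote expectation over $\Phi$.

\emph{Step 2: concentration.} Let $y\in[t/K,t]$, $m_B=v^{-1}\tr(1_BG)$ and $m=\sum_Bm_B1_B$. Since $vy\ge K^7$, Lemma \ref{minami} gives
\begin{equation}\label{apriori}
\im m_B(y)\prec1,\qquad \|G(y)\|_\HS^2=y^{-1}\tr\im G(y)\prec k/y.
\end{equation}
Integrating the inequality $|\partial_yG_{xx}|\le\im G_{xx}/y$, we obtain
\begin{equation}\label{mdiff}
\|\bar m(t/K)-\bar m(t)\|\prec1.
\end{equation}
The gradient in the standard Gaussian variables of $\Phi$ satisfies
\[
|\nabla G_{xx}|\le C\sqrt{t/v}\,\|Ge_x\|\|G^*e_x\|\le CK^{-3}\im G_{xx}.
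\]
In particular $\log\im G_{xx}$ is $CK^{-3}$-Lipschitz. Gaussian concentration, \eqref{pisier} and \eqref{apriori} give
\begin{equation}\label{conc}
\tfrac12\im\bar G_{xx}\le\im G_{xx}\le2\im\bar G_{xx}\quad\text{w.o.p.},\qquad \|m-\bar m\|\prec K^{-3}.
\end{equation}

\emph{Step 3: subordination.} Let $R(y)=(A-iy-t\bar m(y))^{-1}$, so that $\|R\|\le1/y$. Gaussian integration by parts, as in \cite{HT}, gives
\[
\bar G-R=tR\,\overline{ZG},\qquad Z=m-\bar m+\mathbf 1_{\{\beta=1\}}\,v^{-1}\sum_B1_BG1_B.
\]
Here $\|Z\|\prec K^{-3}$, and so $\|\overline{ZG}\|_\HS\prec K^{-3}\sqrt{k/y}$. Since $t\|R\|\le K$, the identity first shows that $\|R\|_\HS\prec\sqrt{k/y}$. It then shows that
\begin{equation}\label{subord}
\sum_x|\bar G_{xx}-R_{xx}|\le t\|R\|_\HS\|\overline{ZG}\|_\HS\prec kK^{-2}.
\end{equation}

\emph{Step 4: comparison of the two scales.} Let $\theta\in[1/K,1]$, and let $P$ project onto the blocks with $\im\bar m_B(t/K)\ge\theta$. The other blocks contribute at most $\theta|\X|$ to $\tr\im\bar G(t/K)$. By Lemma \ref{minami}, the leftover sites contribute $O_\prec(k/K)$. So \eqref{subord} gives
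\[
\tr\big((1-P)\im R(t/K)\big)\prec\theta k.
\]
By \eqref{mdiff}, Lemma \ref{compare} applies to $R(t/K)$ and $R(t)$ with $T\prec1$. We return to $G$ by \eqref{conc} and \eqref{subord}, noting that $\theta^{-1}kK^{-2}\le\theta k$. For every $\delta>0$ we conclude that, w.o.p., there are $\varepsilon_x\ge0$ with
\begin{equation}\label{step}
\im G_{xx}(t/K)\le N^\delta\theta^{-1}\im G_{xx}(t)+\varepsilon_x,\qquad \sum_x\varepsilon_x\le N^\delta\theta k.
\end{equation}
This statement concerns $M(E)$ alone. We may therefore use it for several values of $t$, although each was obtained from a different decomposition.

\emph{Step 5: iteration.} Let $\eta_j=K^j\eta_0$, and let $n$ be the largest integer with $\eta_n\le\Gamma K^{-C_1}$. Since $k\Gamma\asymp N^D$, we have $1\le n\le1/\kappa$ for small $\kappa$. Put $c_2=\kappa2^{-1/\kappa}$. For $0\le j<n$, apply \eqref{step} with $t=\eta_{j+1}$ and $\theta_j=N^{-2^jc_2}$. These choices satisfy
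\[
\prod_{j<n}\theta_j^{-1}\le K,\qquad \theta_j\prod_{i<j}\theta_i^{-1}=N^{-c_2}.
\]
Hence $\im G_{xx}(\eta_0)\le N^{n\delta}K\im G_{xx}(\eta_n)+\varepsilon'_x$, with $\sum_x\varepsilon'_x\le nN^{n\delta-c_2}k$. Finally, $\im G_{xx}(\eta_n)\le1/\eta_n\le K^{C_1+1}/\Gamma$. Choosing $\delta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{vectors}}

\begin{proof}[Proof of Theorem \ref{vectors}]
By Lemma \ref{wells} and \eqref{norms}, w.o.p.\ the top $k$ eigenvalues lie in $[E_1,b]$ and their eigenvectors are carried by $\X$. We treat Cases (II) and (III) together, and then Case (I).

Let $\mathcal A$ be a set of pairs $(i,x)$ with $i\le k$ and $x\in\X$. For $\eta\le1/b$, define
\[
w_x(E)=\sum_{i:(i,x)\in\mathcal A}|\psi_i(x)|^2\,\mathbf 1_{\{|\lambda_i-E|\le\eta\}}.
\]
Then, using \eqref{HtoM},
\begin{equation}\label{mass}
\sum_{(i,x)\in\mathcal A}|\psi_i(x)|^2=\frac1{2\eta}\int_\I\sum_{x\in\X}w_x(E)\,dE,\qquad w_x(E)\le18b^8\eta\im G_{xx}(E+i\eta).
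\end{equation}

First let $\mathcal A$ consist of the pairs with $|\psi_i(x)|^2<N^{-D-\epsilon}$. Take $\eta=\Gamma\vee k^{-1}$, so that $k\eta\asymp N^D$. By \eqref{count}, $w_x\prec N^{-\epsilon}$. We take the geometric mean of this bound and the one in \eqref{mass}, and apply \eqref{half}. This gives $\E_\xi w_x\prec N^{-\epsilon/2}\eta$. The total mass of $\mathcal A$ therefore has expectation at most $kN^{-\epsilon/3}$.

Next let $\gamma>\gamma_c$, and let $\mathcal A$ consist of the pairs with $|\psi_i(x)|^2>N^{-D+\epsilon}$. Take $\eta=\eta_0$ from Lemma \ref{smooth}, with $\kappa$ small compared with $\epsilon$. If $w_x\neq0$, then $w_x>N^{-D+\epsilon}$, and \eqref{mass} forces $\im G_{xx}\ge2K^{C_1+3}/\Gamma$. Hence
\[
w_x\prec\eta\big(\im G_{xx}-K^{C_1+3}/\Gamma\big)_+.
\]
By Lemma \ref{smooth}, the total mass of $\mathcal A$ has expectation at most $kN^{-c}$. Markov's inequality now proves (II) and (III).

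Let $\gamma<\gamma_c$. Denote by $\mathcal B_a$ the set of $E\in\I$ at which $G^{(a)}(E)$ does not exist or $\|G^{(a)}(E)J1_a\|>N^{-c_1}$. This set does not depend on $\xi_a$. Take $\eta=N^{-10}$. By Lemma \ref{average}(b), the matrix $M(E)$ with $a$ removed has an eigenvalue within $\eta$ of $E$ with conditional probability at most $N^{-8}$. Otherwise
\[
\|G^{(a)}(E)J1_a\|\le\sqrt2\,\|G^{(a)}(E+i\eta)J1_a\|.
\]
So \eqref{weak} shows that the Lebesgue measure of $\mathcal B_a$ satisfies $\E_\xi|\mathcal B_a|\le N^{-c}$.

Spectral averaging \cite{CH} states that $\int P\,1_{\mathcal B}(A+sP)P\,ds\le|\mathcal B|P$ for a Hermitian $A$, a projection $P$ and a Borel set $\mathcal B$. Applied to $H$ and $\xi_a$, it gives
\[
\E_\xi\sum_a\sum_i\|1_a\psi_i\|^2\,\mathbf 1_{\{\lambda_i\in\mathcal B_a\}}\prec kN^{-c}.
\]
Thus for almost all $i\le k$ there is a cluster $a$ with $\lambda_i\notin\mathcal B_a$. The vector $\phi=\psi_i|_\X$ satisfies $M(\lambda_i)\phi=\lambda_i\phi$. Hence $(1-1_a)\phi=-G^{(a)}(\lambda_i)J1_a\phi$ has norm at most $N^{-c_1}$, and $\psi_i$ is carried by $a$.

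The total mass of all eigenvectors on a set equals its cardinality. By the last assertion of Lemma \ref{wells}, the cluster $a$ therefore has diameter at most $4r$ for almost all $i\le k$. This proves (I).
\end{proof}

\subsection{Proof of Proposition \ref{energies}}

\begin{proof}[Proof of Proposition \ref{energies}]
For a unit vector $v$, the variance of $\langle v,Hv\rangle$ is $\frac2\beta\sum_{x,y}S_{xy}|v_x|^2|v_y|^2\le\sigma^2$. Gaussian isoperimetry then gives $\varphi(t)\le\varphi(0)+\sigma t$ for $t\ge0$. Since $W^d=o(b)$, we see from \eqref{phi} that $\varphi(t\sqrt b)=(1+o(1))\sigma t\sqrt b$ for each fixed $t>0$. In particular $E_0=(1+o(1))\sigma\sqrt{2(1-\gamma)b}$.

Lemma \ref{wells}(a) gives the lower bound on $\lambda_k$, and letting $\gamma\downarrow0$ gives the one on $\lambda_1$. For the upper bound on $\lambda_k$, construct the wells with an exponent $\gamma'<\gamma$. Then $|\X_0|<k$ w.o.p. By interlacing and Lemma \ref{wells}(b), $\lambda_k\le(1+o(1))\sigma\sqrt{2(1-\gamma')b}$, and we let $\gamma'\uparrow\gamma$. Finally, with probability tending to one, no cube has $\lambda_{\max}(H'_Q)>\varphi(\sqrt{2b})$. So \eqref{ims} gives the upper bound on $\lambda_1$.
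\end{proof}

\section{Proof of Theorem \ref{values}}\label{sect3}

We first reduce \eqref{ratios} to a statement at fixed energy. Here $\mathcal P$ is the Poisson or the sine process with unit intensity.

\begin{lemma}\label{unfold}
Let $\mathcal F$ be a $\sigma$-field and let $\nu=\E[\sum_i\delta_{\lambda_i}\mid\mathcal F]$. Suppose that, on an event in $\mathcal F$ of probability tending to one, there are a set $\mathcal E\subset\mathbb R$ and a function $\varrho>0$ on $\mathcal E$, both determined by $\mathcal F$, with the following properties.
\begin{itemize}
\item[(a)] $\nu$ has no atoms in $[E_1,\infty)$, and $\nu([E_1,\infty)\setminus\mathcal E)=o(k)$.
\item[(b)] Uniformly in $E\in\mathcal E$, the process $\sum_i\delta_{\varrho(E)(\lambda_i-E)}$ converges in conditional law to $\mathcal P$, and its conditional mean converges vaguely to Lebesgue measure.
\end{itemize}
Then \eqref{ratios} holds.
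\end{lemma}

\begin{proof}
Fix a large $T$. Starting from $+\infty$, cut off $\lfloor k/T\rfloor$ consecutive intervals of $\nu$-measure $T$. By Lemma \ref{wells}(a) we may assume that they lie in $[E_1,\infty)$. By (a), all but $o(k)$ of them meet $\mathcal E$.

Rescale such an interval $I$ about a point of $I\cap\mathcal E$. By (b) its length tends to $T$. The number $n_I$ of eigenvalues in it converges in law and in mean, so it is uniformly integrable. Write $F_i$ for the $i$th term in \eqref{ratios}. All but $m+1$ of the terms with $\lambda_i\in I$ depend only on the points in $I$. The process $\mathcal P$ is simple and ergodic, so the $L^1$ ergodic theorem gives
\[
\E\Big[|n_I-T|+\Big|\sum_{\lambda_i\in I}F_i-T\langle F\rangle_{\mathcal P}\Big|\ \Big|\ \mathcal F\Big]\le T\varepsilon(T)+o(1),
\]
where $\varepsilon(T)\to0$ as $T\to\infty$. The intervals that miss $\mathcal E$ contain $o(k)$ eigenvalues on average. Summing over all intervals, we see that they contain the top $k'$ eigenvalues, with $\E[|k'-k|\mid\mathcal F]\le k\varepsilon(T)+o(k)$. The same bound holds for the mean deviation of $\sum_{i\le k'}F_i$ from $k\langle F\rangle_{\mathcal P}$. Let $L\to\infty$ and then $T\to\infty$.
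\end{proof}

In the supercritical regime we need a sine kernel criterion that does not assume a limiting density. Its proof follows the saddle point method of \cite{Joh,CNV}.

Let $A$ be a Hermitian $N\times N$ matrix with eigenvalues $\mu_j$, and let $s>0$. For $p\in\mathbb R$, put
\[
h(p)=\inf\Big\{h>0:\ s\sum_j|p+ih-\mu_j|^{-2}\le1\Big\},\qquad w(p)=p+ih(p).
\]
Biane \cite{Biane} showed that $p\mapsto w(p)+s\sum_j(w(p)-\mu_j)^{-1}$ is an increasing homeomorphism of $\mathbb R$. If it maps $p_0$ to $E$, we write
\begin{equation}\label{biane}
z_0=p_0+ih_0=w(p_0),\qquad \varrho(E)=\frac{h_0}{\pi s},\qquad \vartheta=sh_0^2\sum_j|z_0-\mu_j|^{-4}\le1.
\end{equation}
He also showed that $\varrho/N$ is the density of the free convolution of the spectral distribution of $A$ with the semicircle law of variance $sN$. By the Cauchy--Schwarz inequality, $|z_0-E|\le\sqrt{sN}$.

\begin{lemma}\label{sine}
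Let $V$ be a GUE matrix with entries of unit variance. Suppose that $\|A\|\le N$, $N^{-C}\le s\le1$ and $\vartheta h_0\ge N^c\sqrt s$. Then the eigenvalues of $A+\sqrt sV$, rescaled by $\varrho(E)$ about $E$, form a determinantal process whose kernel is $\frac{\sin\pi(x-y)}{\pi(x-y)}+O(N^{-c})$ on compact sets.
\end{lemma}

\begin{proof}
By \cite{BH,Joh}, the eigenvalues have the correlation kernel
\[
\mathcal K(x,y)=\frac1{(2\pi i)^2s}\int dz\oint dw\;\frac{e^{(z-x)^2/2s}}{e^{(w-y)^2/2s}}\prod_j\frac{z-\mu_j}{w-\mu_j}\;\frac1{z-w}.
\]
Here $w$ encircles all $\mu_j$ counterclockwise, and $z$ runs upward on a vertical line to the right. We take for the $w$-contour the boundary of $\{|\im w|<h(\re w)\}$. It lies on an algebraic curve of degree $2N$ in a disc of radius $2N$, so its length is at most $N^C$.

Move the $z$-line to $\re z=p_0$, where it crosses the $w$-contour at $z_0$ and $\bar z_0$. Divide the kernel by $\exp(((p_0-x)^2-(p_0-y)^2)/2s)$, which does not change its determinants. The residue at $z=w$ then contributes $\sin(h_0(x-y)/s)/(\pi(x-y))$, which is the main term. For $x,y=E+O(1/\varrho(E))$, the remainder is at most
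\begin{equation}\label{rem}
\frac Cs\iint\exp\Big(\re\Psi(z)-\re\Psi(w)+\frac{C|\re w-p_0|}{h_0}\Big)\frac{|dz||dw|}{|z-w|},
\end{equation}
where $\Psi(z)=(z-E)^2/2s+\sum_j\log(z-\mu_j)$.

Put $\delta=\sqrt{s/\vartheta}$. On the vertical line,
\[
\partial_q\re\Psi(p_0+iq)=-q(q^2-h_0^2)\sum_j|p_0+iq-\mu_j|^{-2}|z_0-\mu_j|^{-2}.
\]
The sum is at least $\delta^{-2}(|q|\vee h_0)^{-2}$. Hence $\re\Psi(p_0+iq)-\re\Psi(z_0)\le-c(|q|-h_0)^2/\delta^2$ for all real $q$.

On the $w$-contour $\Psi'$ is real. So $g(p)=\re\Psi(w(p))$ has derivative $\Psi'(w(p))$, which is increasing and vanishes at $p_0$. Where $h(p)>0$, define $\vartheta(p)$ as in \eqref{biane}. We differentiate $s\sum_j|w(p)-\mu_j|^{-2}=1$ and use the Cauchy--Schwarz inequality. We also use that $g''=\Psi''(w)(1+ih')$ is real. This gives
\[
|h'|\le\vartheta(p)^{-1/2},\qquad g''=(1+h'^2)\re\Psi''(w)\ge2\vartheta(p)/s.
\]
As long as $|w(p)-z_0|\le h_0/2$ we have $\vartheta(p)\asymp\vartheta$. By the bound on $h'$, this is the case for $|p-p_0|\le\delta_1$, where $\delta_1$ is a small constant times $h_0\sqrt\vartheta$. By convexity,
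\[
g(p)-g(p_0)\ge c\delta^{-2}|p-p_0|\,(|p-p_0|\wedge\delta_1),\qquad p\in\mathbb R.
\]
By assumption $\delta/\delta_1=O(N^{-c})$. So the part of \eqref{rem} with $|p-p_0|>\delta_1$ is superpolynomially small. After integration in $z$, the other part is at most
\[
\frac{C}{s\sqrt\vartheta}\int e^{-c(p-p_0)^2/\delta^2}\log\Big(2+\frac{\delta}{|p-p_0|}\Big)dp\le C\varrho(E)\frac{\delta}{\delta_1}.
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
We verify the hypotheses of Lemma \ref{unfold}, starting with the supercritical regime. Throughout, $\epsilon>0$ is a sufficiently small constant.

\emph{The supercritical regime.} Let $s=b^{-10}L^{-d-\alpha}$. Then $sN\le N^{-c}$, and $sk^2\ge N^c$ because $\gamma>\gamma_c$. By \eqref{Sbounds} we can split off from $H''$ an independent summand $\sqrt sV$, with $V$ a GUE matrix, and keep at least half of every variance. Write $H=A+\sqrt sV$ and let $\mathcal F$ be generated by $A$. W.o.p.\ $\|\sqrt sV\|\le3\sqrt{sN}$. So \eqref{outside} applies to the eigenvectors of $A$, and \eqref{count} holds also for its eigenvalues $\mu_j$.

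Take $\varrho$ from \eqref{biane}, and let
\[
\mathcal E=\{E\in[E_1,b+1]:\ \varrho(E)\ge kN^{-\epsilon}\}.
\]
For $E\in\mathcal E$ we have $h_0\ge skN^{-\epsilon}\ge1/k$, and $p_0$ is at distance at least $1/(2b)$ from the complement of $\I$. A dyadic decomposition and \eqref{count} give
\[
s\sum_{j:|\mu_j-p_0|\ge N^{2\epsilon}h_0}|z_0-\mu_j|^{-2}\prec\frac{sk}{N^{2\epsilon}h_0}+sN\le2N^{-\epsilon}.
\]
The same expression summed over all $j$ equals one. Hence $\vartheta\ge N^{-4\epsilon}/4$, and $\vartheta h_0/\sqrt s\ge N^{-5\epsilon}k\sqrt s/4\ge N^c$. Lemma \ref{sine} now gives hypothesis (b). It also shows that $\nu$, which is absolutely continuous, has density $(1+O(N^{-c}))\varrho$ on $\mathcal E$.

We apply Weyl's inequality to $A+\sqrt sV$ and to the free sum of $A$ with a semicircular element. By \eqref{count}, both $\nu([E_1,\infty))$ and $\int_{E_1}^\infty\varrho$ differ from $\#\{j:\mu_j\ge E_1\}\prec k$ by $O_\prec(1+k\sqrt{sN})$. The integral of $\varrho$ over $[E_1,\infty)\setminus\mathcal E$ is at most $2bkN^{-\epsilon}$. Hypothesis (a) follows.

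\emph{The subcritical regime.} Let $\mathcal F$ be generated by $H'$ and $H-\Xi$, as in Section \ref{upper}. Let $g$ be the density of $\xi_a$, and now put
\[
\varrho(E)=\sum_a\tr g(E-M_a(E))\prec k.
\]
Let $\delta=N^{-c}$ with $c=c_1\wedge(\gamma/2)$. Call a cluster \emph{regular} at $E$ if the eigenvalues of $M_a(E)$ are at least $\sqrt\delta$ apart. The matrices $M_a$ still contain independent diagonal noise. So Lemma \ref{minami}, Chernoff's bound and a grid in $E$ show that there are $O_\prec(k\sqrt\delta)$ irregular clusters, simultaneously for all $E\in\I$.

Fix $E\in[E_1,b]$ and $\eta$ with $N^{-\epsilon}\le k\eta\le N^\epsilon$. Following \cite{Minami}, we use test functions $f(t)=\sum_ju_j\im(t-\zeta_j)^{-1}$, with finitely many $u_j>0$ and $\im\zeta_j>0$. Put
\[
X=\tr f\Big(\frac{M(E)-E}{\eta}\Big)=\sum_aX_a,\qquad X_a=\eta\sum_ju_j\tr\im G_{aa}(E+\eta\zeta_j).
\]
Let $X^{(a)}$ be defined like $X$, with the cluster $a$ removed. By spectral averaging, the average of $X_a$ over $\xi_a$ is $O_\prec(\eta)$.

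Let $\mathcal A_a$ be the event that $\|G^{(a)}J1_a\|+\|\Sigma_a\|\le\delta$ at $z=E+i\eta$. It does not depend on $\xi_a$, and by \eqref{weak} its conditional probability is at least $1-\delta$. On this event, for $\zeta$ in a compact subset of the upper half-plane,
\[
\|\Sigma_a'(E+\eta\zeta)\|\le C\delta,\qquad \Sigma_a(E+\eta\zeta)=\Sigma_a^0+O(\delta\eta),
\]
where $\Sigma_a^0=\re\Sigma_a(E+i\eta)$ has norm at most $\delta$. We use \eqref{schur} and the identity $\tr G=\tr G^{(a)}+\tr G_{aa}(1+\Sigma_a')$. On $\mathcal A_a$ they give
\[
X_a=(1+O(\delta))\hat X_a,\qquad X=X^{(a)}+\hat X_a+O_\prec(\delta),\qquad \hat X_a=\tr f\Big(\frac{M_a-\Sigma_a^0+\xi_a-E}{\eta}\Big).
\]
If $a$ is regular, the eigenvalues of the last argument are at least $\delta^{-1/2}/2$ apart, because $\eta\le\delta$. Since $f(t)\le C/(1+t^2)$ and $|g|+|g'|\le b^C$, we obtain for $\tau\in[0,1]$
\[
\E_{\xi_a}\big[\hat X_ae^{-\tau\hat X_a}\big]=\eta\tr g(E-M_a)\int fe^{-\tau f}\,dt+O_\prec(\eta\sqrt\delta).
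\]
Let $\mathcal L(\tau)=\E_\xi e^{-\tau X}$. The bounds above also give $\E_\xi[\mathbf 1_{\mathcal A_a}e^{-\tau X^{(a)}}]=\mathcal L(\tau)+O_\prec(\delta)$. Summing over the clusters, we arrive at
\begin{equation}\label{ode}
-\mathcal L'(\tau)=\sum_a\E_\xi\big[X_ae^{-\tau X}\big]=\eta\varrho(E)\,\mathcal L(\tau)\int fe^{-\tau f}\,dt+O(N^{2\epsilon}\sqrt\delta).
\end{equation}

Let $\mathcal E=\{E\in[E_1,b]:\varrho(E)\ge kN^{-\epsilon}\}$. For $E\in\mathcal E$, take $\eta=1/\varrho(E)$. Then \eqref{ode} gives
\[
\E_\xi e^{-X}\to\exp\Big(-\int(1-e^{-f})\,dt\Big),\qquad \E_\xi X\to\int f\,dt.
\]
So the Poisson integral of the rescaled spectrum of $M(E)$ converges to that of a Poisson process, in finite-dimensional distributions and in mean. By Harnack's inequality and the Herglotz representation, the point processes converge in law and their means converge vaguely.

It remains to pass from $M(E)$ to $H$. Let $\mu_j(E)$ be the eigenvalues of $M(E)$ in decreasing order. Since $H_{\X^c}<E$, the numbers $\mu_j(E)-E$ and $\lambda_j-E$ have the same sign. We have $M'(E)=-T^*T$ with $T=(H_{\X^c}-E)^{-1}H_{\X^c\X}$. Let $\phi$ be a unit eigenvector for $\mu_j(E)$, and suppose that $|\mu_j(E)-E|\le b^{-3}$. The vector $\psi=(\phi,-T\phi)$ then satisfies $\|(H-E)\psi\|\le b^{-3}$, so $\|T\phi\|\le Cb^{-2}$ by \eqref{outside}. In this range $\mu_j(E)-E$ therefore has slope $-1+O(b^{-4})$. Consequently, w.o.p.,
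\[
\mu_j(E)-E=(1+O(b^{-4}))(\lambda_j-E)
\]
for $E\in[E_1,b]$, whenever either side is at most $b^{-4}$ in modulus. This proves hypothesis (b).

For $E\in[E_1,b]\setminus\mathcal E$, we use \eqref{ode} with $\tau=0$ and $\eta=1/k$. It gives $\nu([E-1/k,E+1/k])\le CN^{-\epsilon}$. The set $[E_1,b]\setminus\mathcal E$ is covered by $O(bk)$ such intervals, and $\nu((b,\infty))=o(1)$ by \eqref{norms}. Finally, $\nu$ has no atoms in $[E_1,\infty)$, since $\det(M(E)-E)$ is a nonzero polynomial in $\xi$. So hypothesis (a) holds, and Lemma \ref{unfold} completes the proof.
\end{proof}

\end{document}
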